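# A Short Analysis for Learning and Applying a Preconditioner in MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hird, Maire and Negrea (2026) bound the cost of Markov chain Monte Carlo with a learned preconditioner by means of two main theorems. The first says that a thinned chain which contracts in the Wasserstein-2 distance gives approximately independent samples. The second says that such samples give good estimates of the target covariance and Fisher matrix. We give short proofs of both. The first follows from a single recursion. The second follows, for both matrices at once, from an integration by parts, Bernstein's inequality on a net, and the triangle inequality. The simpler arguments also give more: any accuracy above the bias of the chain is attainable, and the accuracy needed for learning has no dimensional factor. The printed sample size in the second theorem is too small as the estimation tolerance tends to zero, and we prove that theorem with the correct dependence.

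## 1 Introduction

This article concerns the finite-time cost of sampling from a *target* $\pi\propto\exp(-U)$ on $\mathbb R^d$, where the *potential* $U$ is twice differentiable. We call $U$ *$m$-strongly convex* if $\nabla^2U\succeq m\mathbf I_d$ with $m>0$, and *$L$-smooth* if $\nabla U$ is $L$-Lipschitz. Standard Markov chain Monte Carlo (MCMC) samplers slow down as the *condition number* $\kappa:=L/m$ grows.

The usual remedy is a linear change of variables learned from a preliminary run. Two common choices are based on the covariance $\Sigma_\pi$ (Haario et al., 2001) and on the Fisher matrix $\mathcal F:=\mathrm{Cov}_\pi(\nabla U)$ (Titsias, 2023). Hird, Maire and Negrea (2026), henceforth HMN, quantify when the preliminary run pays for itself. Their analysis rests on two definitions.

**Definition 1.** A sample $\{X_t\}_{t=1}^N$ is *$\sqrt N\varepsilon$-approximately IID* (AIID) from $\pi$ if its joint law is within $W_2$ distance $\sqrt N\varepsilon$ of $\pi^{\otimes N}$. Equivalently, it can be coupled with $\{Y_t\}_{t=1}^N\sim\pi^{\otimes N}$ so that
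$$\frac1N\sum_{t=1}^N\mathbb E\|X_t-Y_t\|^2\le\varepsilon^2.$$

**Definition 2.** Let $\Gamma,\gamma>0$ and $b\ge0$. A Markov kernel $K$ is a *$(\Gamma,\gamma,b)$-$W_2$ contraction to $\pi$* if every probability measure $\mu$ and every integer $k\ge1$ satisfy
$$W_2(\mu K^k,\pi)\le\Gamma e^{-\gamma k}\,W_2(\mu,\pi)+b.$$

The main results of HMN are their Theorem 5, which passes from contraction to the AIID condition, and their Theorem 6, which passes from the AIID condition to a good preconditioner. We reprove these as Theorems 3 and 4, using none of their lemmas. Theorem 3 contains their Theorem 5. Theorem 4 contains their Theorem 6 at the tolerance used in all of their applications, and corrects it at small tolerances, where the printed statement is false.

### 1.1 Related Work

The proofs in HMN are the only ones we know of for these two theorems. Like them, we couple the chain to an IID sequence one step at a time, a device that goes back to Marton (1996) and Talagrand (1996). The simplification lies in how the coupling is analysed. The recursion we obtain is of a type familiar from Markov chain perturbation theory (Rudolf and Schweizer, 2018).

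The ingredients of our second proof are also known individually. The net argument is standard (Vershynin, 2012, Theorem 5.39), and the comparison of two samples is the argument behind Weyl's perturbation bound for singular values. In the covariance case, our moment inequality reflects the known bound on the Stein kernel of a strongly log-concave law (Saumard, 2019, Section 2). That the score of a smooth potential is sub-Gaussian is due to Negrea (2022, Theorem 2.2). Gupta et al. (2022) give Bernstein-type moment bounds for scores of Gaussian-smoothed densities. For general isotropic sub-Gaussian vectors with constant $\sigma$, Jeong et al. (2022) reduce the usual factor $\sigma^4$ in the sample size to $\sigma^2\log\sigma$.

Covariance estimation from Markov chains is studied by Kook and Zhang (2024) for $\pi$-invariant kernels with a spectral gap, and by Nakakita (2026) for the Unadjusted Langevin Algorithm (ULA). Hofgard and Lindsey (2026) learn a preconditioner in stages, using samplers with Rényi divergence guarantees. These works use hypotheses different from Definitions 1 and 2.

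### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_{L^2}:=(\mathbb E\|Z\|^2)^{1/2}$. The distance $W_2(\mu,\nu)$ is the minimum of $\|X-Y\|_{L^2}$ over couplings of $\mu$ and $\nu$. The mean of $\pi$ is $\mu_\pi$, its pushforward by $T$ is $T_\sharp\pi$, and $\partial_w:=\langle w,\nabla\rangle$. For a positive definite matrix $M$, let
$$m_M:=\inf_x\lambda_{\min}\big(M^{-1/2}\nabla^2U(x)M^{-1/2}\big),\qquad L_M:=\sup_x\lambda_{\max}\big(M^{-1/2}\nabla^2U(x)M^{-1/2}\big),$$
and $\kappa_M:=L_M/m_M$. Following HMN, set $K_{\rm cov}:=m_{\Sigma_\pi^{-1}}^{-1/2}$ and $K_{\rm Fisher}:=L_{\mathcal F}^{1/2}$. The notation $\tilde O$ hides logarithmic factors.

## 2 Sampling Algorithms

We study the two samplers of HMN.

**Algorithm 1 (thinned sampler).** The inputs are a kernel $K$, an initial law $\mu$, and positive integers $t_{\rm burn}$, $t_{\rm thin}$ and $N$.

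1. Draw $X_1\sim\mu K^{t_{\rm burn}}$.
2. For $t=1,\dots,N-1$, draw $X_{t+1}\sim\delta_{X_t}K^{t_{\rm thin}}$.

**Algorithm 2 (preconditioned sampler).**

1. Run Algorithm 1 for the target $\pi$.
2. From its output, form a preconditioner $\widehat M$.
3. Run Algorithm 1 for the target $\widehat M^{1/2}_\sharp\pi$, starting from $\widehat M^{1/2}_\sharp\mu$, and multiply each output by $\widehat M^{-1/2}$.

Here $\widehat M$ is $\widehat\Sigma_\pi^{-1}$ or $\widehat{\mathcal F}$. With $\bar X$ the sample mean, these estimators are
$$\widehat\Sigma_\pi:=\frac1N\sum_{t=1}^N(X_t-\bar X)(X_t-\bar X)^\top,\qquad\widehat{\mathcal F}:=\frac1N\sum_{t=1}^N\nabla U(X_t)\nabla U(X_t)^\top.$$

## 3 Main Results

The first result gives the cost of an AIID sample.

**Theorem 3.** *Let $K$ be a $(\Gamma,\gamma,b)$-$W_2$ contraction to $\pi$, let $\mu$ and $\pi$ have finite second moments, and let $\varepsilon>b$. Suppose that*
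$$\Gamma e^{-\gamma t_{\rm burn}}\,W_2(\mu,\pi)\le\varepsilon-b\quad\text{and}\quad\Gamma e^{-\gamma t_{\rm thin}}\big(\varepsilon+\sqrt{2\operatorname{tr}\Sigma_\pi}\big)\le\varepsilon-b.\tag{1}$$
*Then, for every $N$, the output of Algorithm 1 is $\sqrt N\varepsilon$-AIID from $\pi$.*

The proof is in Section A.1. HMN assume that $\Gamma\ge1$ and $3\Gamma^2b<\varepsilon\le\sqrt{3\operatorname{tr}\Sigma_\pi}$. In that range, (1) can be met with a total of at most
$$N\left\lceil\frac1\gamma\log\frac{\Gamma\max\{W_2(\mu,\pi),\,4\sqrt{\operatorname{tr}\Sigma_\pi}\}}{\varepsilon-b}\right\rceil$$
iterations. Since $\varepsilon-b\ge\varepsilon-3\Gamma^2b$, this gives the bound $O(\gamma^{-1}N\log((\varepsilon-3\Gamma^2b)^{-1}))$ of their Theorem 5, which suppresses the rounding and the numerator in the logarithm.

The second result says which AIID samples yield good preconditioners.

**Theorem 4.** *There is a universal constant $C_0$ with the following property. Let $\delta\in(0,1)$, $\Delta>0$ and $\theta:=\min\{\Delta,\sqrt\Delta\}$. Let $\{X_t\}_{t=1}^N$ be $\sqrt N\varepsilon$-AIID from $\pi$.*

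1. *(Covariance.) Suppose that $U$ is strongly convex and $\Sigma_\pi\succeq\beta\mathbf I_d$ with $\beta>0$. If*
$$N\ge C_0K_{\rm cov}^2\,\frac{d+\log(4/\delta)}{\theta^2}\quad\text{and}\quad\varepsilon\le\frac38\,\theta\sqrt{\delta\beta},$$
*then $\|\Sigma_\pi^{-1/2}\widehat\Sigma_\pi\Sigma_\pi^{-1/2}-\mathbf I_d\|\le\Delta$ with probability at least $1-\delta$.*

2. *(Fisher matrix.) Suppose that $U$ is $L$-smooth and $\mathcal F\succeq\alpha\mathbf I_d$ with $\alpha>0$. If*
$$N\ge C_0K_{\rm Fisher}^2\,\frac{d+\log(4/\delta)}{\theta^2}\quad\text{and}\quad\varepsilon\le\frac38\,\frac{\theta\sqrt{\delta\alpha}}L,$$
*then $\|\mathcal F^{-1/2}\widehat{\mathcal F}\mathcal F^{-1/2}-\mathbf I_d\|\le\Delta$ with probability at least $1-\delta$.*

The proof is in Section A.2. To compare this with Theorem 6 of HMN, write $\sigma$ for $K_{\rm cov}$ in part 1 and for $K_{\rm Fisher}$ in part 2. The proof shows that $\sigma\ge1$. For a universal constant $C$, HMN take
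$$N=\frac{2C\sigma^2(d+\log(4/\delta))\sqrt{C\sigma^2+2\Delta}}{\Delta},\tag{2}$$
raised to at least $5d/(\delta\Delta)$ in part 1. Their values of $\varepsilon$ are $\frac{\sqrt2}{120}\delta\Delta\sqrt{\beta/d}$ and $\frac38\delta\Delta\sqrt{\alpha/d}/L$.

These values of $\varepsilon$ meet our conditions whenever $\delta\Delta\le d$, because then $\delta\Delta/\sqrt d\le\theta\sqrt\delta$. This restriction is automatic for $\Delta\le1$, and the proof in HMN also needs it: it uses $\delta\Delta\le1$ in part 1 and $\delta\Delta\le d/2$ in part 2. With $C=C_0^{2/3}$, the sample size (2) meets our conditions for all $\Delta\ge1/2$, which includes the value $\Delta=1/2$ used in all their applications. Any other fixed lower bound on $\Delta$ is accommodated by enlarging $C$.

**Remark.** No choice of $C$ makes (2) sufficient as $\Delta\to0$. Take $\delta=1/2$ and an exact IID sample from $\pi=\mathcal N(0,1)$. In both parts the printed $N$ is of order $1/\Delta$, so $N\to\infty$ while $\sqrt N\Delta\to0$. Both $\sqrt N(\widehat\Sigma_\pi-1)$ and $\sqrt N(\widehat{\mathcal F}-1)$ converge in law to $\mathcal N(0,2)$, so the probability of an error at most $\Delta$ tends to zero. The same argument shows that the order $\Delta^{-2}$ in Theorem 4 cannot be improved.

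## 4 Application to Existing Algorithms

The total complexities in Theorems 7–10 of HMN come from substituting the contraction constants of particular kernels into their two main results. We carry out this substitution for ULA, whose kernel with step size $h$ is $x\mapsto\mathcal N(x-h\nabla U(x),2h\mathbf I_d)$. As in HMN, tuning parameters may depend on the constants of the target.

**Corollary 5.** *Let $U$ be $m$-strongly convex and $L$-smooth, let $\mu$ have a finite second moment, and let one evaluation of $\nabla U$ cost $\mathtt G$ floating point operations (FLOPS).*

1. *If $0<\varepsilon\le10\kappa\sqrt{d/L}$, then Algorithm 1 with ULA gives a $\sqrt N\varepsilon$-AIID sample from $\pi$ in $\tilde O\big((d+\mathtt G)\,d\kappa^2N/(m\varepsilon^2)\big)$ FLOPS.*

2. *Let $M$ be $\Sigma_\pi^{-1}$ or $\mathcal F$, let $\delta\in(0,1)$, and let $0<\varepsilon\le10\kappa_M\sqrt{d/L_M}$. Algorithm 2 with ULA can be run in $T_{\rm learn}+T_{\rm collect}$ FLOPS, where*
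$$T_{\rm learn}\in\begin{cases}\tilde O\big(d^2(d+\mathtt G)\,\kappa^3K_{\rm cov}^2/\delta\big),&M=\Sigma_\pi^{-1},\\[2pt]\tilde O\big(d^2(d+\mathtt G)\,\kappa^4K_{\rm Fisher}^2/\delta\big),&M=\mathcal F,\end{cases}\qquad T_{\rm collect}\in\tilde O\Big((d^2+\mathtt G)\frac{d\kappa_M^2N}{m_M\varepsilon^2}\Big),$$
*with the following guarantee. With probability at least $1-\delta$ over the learning run, and conditionally on that run, $\{\widehat M^{1/2}X_t\}_{t=1}^N$ is $\sqrt N\varepsilon$-AIID from $\widehat M^{1/2}_\sharp\pi$. On the same event, $\{X_t\}_{t=1}^N$ is $\sqrt N\varepsilon'$-AIID from $\pi$ with $\varepsilon'=\sqrt{2\|M^{-1}\|}\,\varepsilon$.*

The proof is in Section A.3. Both learning costs improve on Theorem 7 of HMN by at least a factor $d/\delta$. The collection costs are the same as theirs, with accuracy measured in the preconditioned coordinates, which is where their proof chooses the step size. Their statement omits the conversion from $\varepsilon$ to $\varepsilon'$. Some conversion is needed, since dilating $\pi$ dilates the bias while leaving $m_M$, $L_M$ and the step size unchanged.

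## 5 Technical Overview

### 5.1 Proof Sketch of Theorem 3

After building the coupling, HMN square the contraction inequality, estimate the second moments of the chain, apply the contraction again, and sum a geometric series. This leaves two linked constraints on $t_{\rm burn}$ and $t_{\rm thin}$, and produces the factor $3\Gamma^2$.

These steps can be dropped because the coupling already controls the starting point of each transition. If $X_t$ is within $\varepsilon$ of $Y_t$ in $L^2$, then it is within $\varepsilon+\sqrt{2\operatorname{tr}\Sigma_\pi}$ of the next independent draw $Y_{t+1}$. One thinning period brings that distance back down to $\varepsilon$.

### 5.2 Proof Sketch of Theorem 4

HMN treat the two estimators separately. They compare empirical second moment matrices in the Frobenius norm, which costs a factor $\sqrt d$, and bound the sample mean of the chain separately. For the IID sample they invoke a sub-Gaussian covariance estimation theorem. In the covariance case, its hypothesis comes from the Bakry–Émery criterion and the Herbst argument.

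We instead compare the *square roots* of the quadratic forms of the estimators. For both estimators this square root is a seminorm of the whitened data, so one triangle inequality passes from the IID sample to the AIID sample, centring included. For the IID sample, an integration by parts gives exactly the moment condition of the scalar Bernstein inequality.

## 6 Discussion

The two main results of HMN need neither moment estimates for the chain nor a log-Sobolev inequality. The only polynomial dependence on $\delta$ left in Theorem 4 comes from one use of Markov's inequality, which reflects the fact that Definition 1 controls only a second moment. For ULA, Nakakita (2026) obtains logarithmic dependence on $\delta$ by using more of the structure of the chain.

## A Proofs

The proofs of Theorems 3 and 4 quote four textbook facts.

- **Measurable selection** (Villani, 2009, Corollary 5.22). If two laws on $\mathbb R^d$ depend measurably on a parameter, a $W_2$-optimal coupling of them can be chosen measurably in that parameter.
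- **Prékopa's theorem** (Prékopa, 1973). Integrating a log-concave function over some of its variables gives a log-concave function of the others.
- **Bernstein's inequality** (Boucheron et al., 2013, Corollary 2.11). If $\zeta_1,\dots,\zeta_N$ are IID and $\mathbb E|\zeta_1|^k\le k!\,c^{k-1}$ for all integers $k\ge2$, then for $r>0$ their average satisfies
$$\mathbb P\big(|\bar\zeta-\mathbb E\zeta_1|>r\big)\le2\exp\Big(-\frac{Nr^2}{2c(2+r)}\Big).$$
- **Nets** (Vershynin, 2012, Lemmas 5.2 and 5.4). There is a set $\mathcal V$ of at most $9^d$ unit vectors such that $\|B\|\le2\max_{v\in\mathcal V}|v^\top Bv|$ for every symmetric $d\times d$ matrix $B$.

### A.1 Proof of Theorem 3

Draw $(X_1,Y_1)$ from an optimal coupling of $\mu K^{t_{\rm burn}}$ and $\pi$. Given the history $\mathcal G_t$ of the first $t$ pairs, draw $(X_{t+1},Y_{t+1})$ from a measurably chosen optimal coupling of $\delta_{X_t}K^{t_{\rm thin}}$ and $\pi$. Then $\{X_t\}$ has the law of the output of Algorithm 1. Each $Y_{t+1}$ has law $\pi$ given $\mathcal G_t$, so the $Y_t$ are IID from $\pi$.

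Put $\rho:=\Gamma e^{-\gamma t_{\rm thin}}$. Definition 2, applied to $\delta_{X_t}$, gives
$$\mathbb E\big[\|X_{t+1}-Y_{t+1}\|^2\mid\mathcal G_t\big]^{1/2}\le\rho\,W_2(\delta_{X_t},\pi)+b=\rho\,\mathbb E\big[\|X_t-Y_{t+1}\|^2\mid\mathcal G_t\big]^{1/2}+b.$$
Take $L^2$ norms and use the triangle inequality through $Y_t$. Since $\|Y_t-Y_{t+1}\|_{L^2}^2=2\operatorname{tr}\Sigma_\pi$, the errors $e_t:=\|X_t-Y_t\|_{L^2}$ satisfy
$$e_{t+1}\le\rho\big(e_t+\sqrt{2\operatorname{tr}\Sigma_\pi}\big)+b.$$
The first condition in (1) gives $e_1\le\varepsilon$. The second shows that $e_t\le\varepsilon$ implies $e_{t+1}\le\varepsilon$. Hence $\sum_{t=1}^Ne_t^2\le N\varepsilon^2$. ∎

### A.2 Proof of Theorem 4

Define a map $F:\mathbb R^d\to\mathbb R^d$, a number $\sigma$ and an orthogonal projection $P$ of $\mathbb R^N$ as follows.

| | $F(x)$ | $\sigma$ | $P$ |
|---|---|---|---|
| Part 1 | $\Sigma_\pi^{-1/2}(x-\mu_\pi)$ | $K_{\rm cov}$ | $\mathbf I_N-\frac1N\mathbf 1\mathbf 1^\top$ |
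| Part 2 | $\mathcal F^{-1/2}\nabla U(x)$ | $K_{\rm Fisher}$ | $\mathbf I_N$ |

The Lipschitz constant of $F$ is at most $\beta^{-1/2}$ in part 1 and $L\alpha^{-1/2}$ in part 2. In both parts, therefore, $\mathrm{Lip}(F)\,\varepsilon\le\frac38\theta\sqrt\delta$.

Couple $\{X_t\}$ with an IID sample $\{Y_t\}$ as in Definition 1. Let $A_X$ be the $N\times d$ matrix with rows $N^{-1/2}F(X_t)^\top$, and put $Q_X:=A_X^\top PA_X$. Define $A_Y$ and $Q_Y$ in the same way. In both parts $Q_X$ is the whitened estimator in the statement, so we must bound $\|Q_X-\mathbf I_d\|$.

#### A.2.1 Moments in one direction

Fix a unit vector $v$ and let $\xi:=\langle v,F(Y_1)\rangle$. We claim that $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and
$$\mathbb E\xi^{2k}\le(2k-1)\,\sigma^2\,\mathbb E\xi^{2k-2}\qquad(k\ge1).\tag{3}$$

*Part 1.* The first two moments are immediate. The potential of $F(Y_1)$ is $\sigma^{-2}$-strongly convex, so its density remains log-concave after multiplication by $\exp(\langle v,z\rangle^2/(2\sigma^2))$. By Prékopa's theorem, $\xi$ has a density $e^{-V}$ on $\mathbb R$ with $V(s)-s^2/(2\sigma^2)$ convex.

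This density has Gaussian decay and $V'$ has constant sign on each tail. We may therefore integrate by parts to get $\mathbb E[V'(\xi)f(\xi)]=\mathbb Ef'(\xi)$ for polynomials $f$. In particular $V'(\xi)-\xi/\sigma^2$ has mean zero. Both it and $\xi^{2k-1}$ are nondecreasing functions of $\xi$, so their covariance is nonnegative:
$$0\le\mathbb E\big[(V'(\xi)-\xi/\sigma^2)\,\xi^{2k-1}\big]=(2k-1)\,\mathbb E\xi^{2k-2}-\sigma^{-2}\,\mathbb E\xi^{2k}.$$

*Part 2.* With $w:=\mathcal F^{-1/2}v$ we have $\xi=\partial_wU(Y_1)$ and $\partial_w^2U\le\sigma^2$. For every real $\lambda$, Taylor's theorem gives
$$\lambda\,\partial_wU(x)-U(x)\le\lambda^2\sigma^2/2-U(x-\lambda w).$$
Exponentiating and integrating yields $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$, so all moments of $\xi$ are finite. Also $\partial_w^2U$ is bounded. Hence, for a polynomial $f$, the locally Lipschitz function $f(\partial_wU)e^{-U}$ and its derivative along $w$ are both integrable. That derivative then integrates to zero, which says
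$$\mathbb E[\xi f(\xi)]=\mathbb E\big[f'(\xi)\,\partial_w^2U(Y_1)\big].\tag{4}$$
Taking $f=1$ gives $\mathbb E\xi=0$, and then $\mathbb E\xi^2=1$ by the definition of $\mathcal F$. Taking $f(s)=s^{2k-1}$ gives (3).

In both parts, the case $k=1$ of (3) shows that $\sigma\ge1$. Iterating (3) down to $\mathbb E\xi^2=1$, and using $\mathbb E\xi^{2k}\ge1$, we get
$$\mathbb E|\xi|^k\le(\mathbb E\xi^{2k})^{1/2}\le\mathbb E\xi^{2k}\le k!\,(2\sigma^2)^{k-1}.\tag{5}$$

#### A.2.2 The IID sample

Let $r:=\Delta/400$, and let $a_1$ and $a_2$ be the averages over $t$ of $\langle v,F(Y_t)\rangle$ and $\langle v,F(Y_t)\rangle^2$. By (5), Bernstein's inequality applies to both averages with $c=2\sigma^2$. Thus $|a_1|\le r$ and $|a_2-1|\le r$, except with probability at most $4\exp(-Nr^2/(4\sigma^2(2+r)))$.

The nonnegative number $v^\top Q_Yv$ equals $a_2-a_1^2$ in part 1 and $a_2$ in part 2. On the event above it lies between $\max\{0,1-r-r^2\}$ and $1+r$, and so within $2r$ of $1$. A union bound over $\mathcal V$ gives
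$$\mathbb P\Big(\|Q_Y-\mathbf I_d\|>\frac\Delta{100}\Big)\le4\cdot9^d\exp\Big(-\frac{Nr^2}{4\sigma^2(2+r)}\Big)\le\frac\delta9.\tag{6}$$
For the last inequality, note that $r^2/(2+r)\ge\theta^2/(3\cdot400^2)$. With $C_0=10^7$, the exponential is therefore at most $e^{-5d}(\delta/4)^5$.

#### A.2.3 The AIID sample

Let $D:=\|A_X-A_Y\|_F$. Then $\mathbb ED^2\le\mathrm{Lip}(F)^2\varepsilon^2\le\frac9{64}\theta^2\delta$, and Markov's inequality gives $\mathbb P(D>0.4\,\theta)\le\frac{225}{256}\delta<\frac89\delta$. By (6), with probability at least $1-\delta$ we have both $D\le0.4\,\theta$ and $\|Q_Y-\mathbf I_d\|\le\Delta/100$.

On this event take any unit vector $v$, and put $s_X:=\|PA_Xv\|$ and $s_Y:=\|PA_Yv\|$. Then $s_X^2=v^\top Q_Xv$ and $s_Y^2=v^\top Q_Yv$, and the triangle inequality gives $|s_X-s_Y|\le D$. Since $\theta^2=\min\{\Delta,\Delta^2\}$, we also have $\theta^2s_Y^2\le\theta^2(1+\Delta/100)\le1.01\Delta^2$. Therefore
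$$|s_X^2-1|\le|s_Y^2-1|+2Ds_Y+D^2\le\big(0.01+0.8\sqrt{1.01}+0.16\big)\Delta\le\Delta.$$
Taking the supremum over $v$ gives $\|Q_X-\mathbf I_d\|\le\Delta$. ∎

### A.3 Proof of Corollary 5

*Part 1.* By Dalalyan and Karagulyan (2019, Theorem 1(a)), ULA with $h\le2/(m+L)$ is a $(1,\,mh,\,1.65\kappa\sqrt{dh})$-$W_2$ contraction to $\pi$. Take $h=\varepsilon^2/(100d\kappa^2)\le1/L$, so that $b=0.165\,\varepsilon$ and $mh\le1$. By Theorem 3, $\tilde O(N/(mh))$ iterations suffice, and each costs $O(d+\mathtt G)$ FLOPS.

*Part 2, time to construct the preconditioner.* The derivation of (4) works for any vector $w$, with $L\|w\|^2$ in place of $\sigma^2$. Taking $f(s)=s$ shows that $\mathcal F=\mathbb E_\pi\nabla^2U$, so $m\mathbf I_d\preceq\mathcal F\preceq L\mathbf I_d$. For a unit vector $v$ and $Y\sim\pi$, integration by parts and Cauchy–Schwarz give
$$1=\mathbb E\big[\langle v,Y-\mu_\pi\rangle\,\partial_vU(Y)\big]\le\sqrt{L\,v^\top\Sigma_\pi v}.$$
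We may therefore apply Theorem 4 with $\alpha=m$, $\beta=1/L$ and $\Delta=1/2$. It asks for $\tilde O(\sigma^2d)$ samples, at accuracy $\frac3{16}\sqrt{\delta/L}$ for the covariance and $\frac3{16}\sqrt{\delta/(\kappa L)}$ for the Fisher matrix. Substituting these values in part 1 gives $T_{\rm learn}$. This also covers the $\tilde O(\sigma^2d^3)$ FLOPS needed to form $\widehat M^{\pm1/2}$.

*Part 2, time to collect the output.* With probability at least $1-\delta$, Theorem 4 gives $\frac12M\preceq\widehat M\preceq2M$ for either preconditioner. On this event
$$\tfrac12m_M\widehat M\preceq\nabla^2U\preceq2L_M\widehat M,$$
so the potential of $\widehat M^{1/2}_\sharp\pi$ is $(m_M/2)$-strongly convex and $2L_M$-smooth. Its gradient costs $O(d^2+\mathtt G)$ FLOPS. Applying part 1 to this target gives $T_{\rm collect}$ and the first AIID claim. The second follows on multiplying the coupled samples by $\widehat M^{-1/2}$, whose norm is at most $\sqrt{2\|M^{-1}\|}$. ∎
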